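# A sharp threshold for the trimmed determinant criterion with normal classes in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many observations the HDBT-constrained trimmed determinant criterion needs to find normal classes as the dimension $d$ grows. We assume that $n/d\to\infty$, that there are no outliers, and that trimming leaves order $n$ elements in every class. For two asymptotically separable classes whose limiting HDBT ratio exceeds the constraint $c$, there is a sharp threshold $\Gamma(c)d^2$ on the log-likelihood gained by separating them. Above it, the optimal partition is almost the natural one. Below it, the optimal partition has a spurious cluster of about $\beta(c)d$ elements. Both constants come from the Marchenko–Pastur law. The same constant $\Gamma(c)$ governs any fixed number of classes with a common covariance matrix and means forming a large, nondegenerate simplex. For two classes without trimming and $n=o(d^2)$, we also find the limiting front of the spurious minimum distance partitions in the plot of fit against HDBT ratio. If the classes have limiting HDBT ratio below one, the natural partition passes this front strictly before the correctly constrained criterion finds it.

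**AMS subject classifications** Primary 62H30, secondary 60B20

**Key words and phrases** statistical clustering; HDBT ratio; spurious clusters; minimum distance partitions; Marchenko–Pastur law.

## 1 Introduction

### 1.1 Background

The heteroscedastic normal likelihood rewards clusters with nearly singular scatter matrices. Following Hathaway [12], Gallegos and Ritter [8] limit this reward by the affine equivariant *HDBT constraints*

$$V_j\succeq cV_\ell\quad\text{for all } j,\ell \tag{1}$$

on the covariance matrices. The largest such $c$ is the *HDBT ratio* of the matrices. The resulting *Trimmed Determinant Criterion* (TDC) has a minimum and gives robust covariance estimates. For practical work, those authors recommend generating many unconstrained minimum distance partitions (free MDP's) and choosing one from a plot of fit against HDBT ratio. They develop this idea in terms of Pareto solutions in [10].

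Their archeometric example has dimension 15 and clusters of 61 to 145 elements, sizes which they regard as small for the full normal model. This suggests a question. *How large must a data set be, relative to its dimension, for the constraints to keep spurious clusters out, and does the plot need as many data as the criterion?* Counting parameters gives no answer. To leading order, it credits every partition with the same overfit of $d^2/4$ per cluster.

Consistency theorems for constrained classification likelihoods keep the dimension fixed; see García-Escudero et al. [11] and Gallegos and Ritter [9]. Trapote-Reglero et al. [15] report that the related TCLUST method deteriorates as $d$ grows, and propose a parsimonious model. Chen and Zhang [4] obtain optimal error rates for an iteration with unequal covariance matrices started from a good partition.

The closest result on global optima known to us is that of Davis, Díaz, and Wang [6]. For two symmetric classes with a common unknown covariance matrix and diverging separation, they show that the homoscedastic ML partition attains the optimal error rate if $n/(d\ln n)\to\infty$. For groups fixed in advance, Bai et al. [1] use random matrix theory to compute the high-dimensional bias of likelihood ratios for covariance matrices. The unconstrained integral (5) below appears in their work. We know of no earlier recovery threshold for the TDC with $c<1$, nor of a limit theorem for the plot.

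### 1.2 Outline

Sect. 2 introduces the model and the log-likelihood gain $J$ due to separating the classes. In Sect. 3 we expand the criterion uniformly over assignments. A cluster of size $k$ beside a much larger one gains $d^2\omega_c(d/k)$ by overfitting. The function $\omega_c$ has a single maximum, which exceeds the classical value $1/4$ by an amount $\Gamma(c)>0$.

Sect. 4 contains the thresholds. Consider two classes with limiting HDBT ratio $c_0>c$, no trimming, and $J/n\to\infty$. The TDC succeeds if $J/d^2$ stays above $\Gamma(c)$ and fails if it stays below (Theorem 4.2, which also allows trimming). With a common covariance matrix, Mahalanobis distance $\Delta\to\infty$, and $r$ retained elements, the threshold reads

$$r\ln\Delta=\Gamma(c)\,d^2 .$$

Theorem 4.4 extends this case to $g$ classes with means forming a nondegenerate simplex. By contrast, the choice $c=1$ separates two classes whenever $\Delta\to\infty$ and $n/d\to\infty$, even if it misspecifies the model.

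Sect. 5 treats the plot for two classes without trimming. Its threshold is a smaller constant $\gamma(c_0)<1/4$, whereas $\Gamma(c)\to\infty$ as $c\to0$. This gives a theoretical reason for preferring the heuristic of [8] to exact constrained optimization. Sect. 6 gives two examples.

The results concern global optima and the set of all MDP's. We do not study which MDP's a particular search finds, the behavior exactly at a threshold, or contaminated data.

### 1.3 Notation

An assignment $\mathbf l$ retains an $r$-element set $R\subseteq1..n$ and divides it into clusters $C_1,\dots,C_g$ of sizes $n_j\ge0$. The mean and scatter matrix of a set $C$ are $\bar x(C)$ and $S(C)$. The HDBT ratio of a partition is that of its scatter matrices, and zero if one is singular. The positive-definite tuples satisfying (1) form the set $\mathcal V_c$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

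Limits refer to $d\to\infty$, and "whp" means with probability tending to one. For random $X$, we write $X=O(a)$ if $|X|\le Ka$ whp for a constant $K$, and $X=o(a)$ if $X/a\to0$ in probability. **If $X$ depends on subsets or assignments, these statements refer to the supremum over all those under consideration.** The symbol $\asymp$ denotes two-sided bounds with constant factors, in the Löwner order for matrices. Constants may depend on all parameters that are held fixed.

## 2 Statistical model and criterion

Let $g$ be fixed and let $P_1,\dots,P_g$ be a deterministic partition of $1..n$ into *classes*. The data $x_i\in\mathbb R^d$ are independent, with $x_i\sim N_{\mu_\ell,\Sigma_\ell}$ for $i\in P_\ell$. We assume throughout that, for some $\varepsilon_0>0$,

$$n/d\to\infty,\qquad \#P_\ell\ge n-r+\varepsilon_0n\ \text{ for all }\ell,\qquad r_{\rm HDBT}(\Sigma_1,\dots,\Sigma_g)\to c_0>0. \tag{2}$$

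Put $f(V,S)=\ln\det V+\operatorname{tr}V^{-1}S$ and

$$F(C;V)=\frac{\#C}2f(V,S(C)),\qquad F(C)=\frac{\#C}2\big(\ln\det S(C)+d\big).$$

The criterion of [8] is

$$\text{(TDC)}\qquad T_c(\mathbf l)=r\mathrm H\big((n_j/r)_j\big)+\min_{\mathbf V\in\mathcal V_c}\sum_jF(C_j;V_j),$$

where $\mathrm H\in[0,\ln g]$ is the entropy. The minimum exists almost surely by [8], Lemma 2.1. An assignment is *optimal* if it minimizes $T_c$. The free criterion is $T_0=r\mathrm H+\sum_jF(C_j)$. We have $T_0\le T_c$, with equality for partitions of HDBT ratio at least $c$.

The *natural* assignment on $R$ has the clusters $R\cap P_\ell$. Assignments are *almost natural* if, after renumbering, $\#(C_j\setminus P_j)=o(n)$ for all $j$.

By affine equivariance we take $\Sigma_1=I$, so that all $\Sigma_\ell\asymp I$. Write $x_i=\mu_\ell+e_i$ and $e_i=\Sigma_\ell^{1/2}z_i$ for $i\in P_\ell$. Let $Z_C$ be the standard normal matrix with rows $z_i$, $i\in C$, and put $\tau=\max_\ell\|\Sigma_\ell-I\|_F^2$. For a set $C$ with class proportions $p_\ell$, define $\mu_C=\sum p_\ell\mu_\ell$, $\bar\Sigma_C=\sum p_\ell\Sigma_\ell$, and

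$$\Sigma_C=\bar\Sigma_C+\sum_{\ell<\ell'}p_\ell p_{\ell'}(\mu_\ell-\mu_{\ell'})(\mu_\ell-\mu_{\ell'})^{\rm T},$$

$$J(C)=\frac{\#C}2\Big(\ln\det\Sigma_C-\sum_\ell p_\ell\ln\det\Sigma_\ell\Big),\qquad L(C)=\frac12\sum_\ell\sum_{i\in C\cap P_\ell}\big(\ln\det\Sigma_\ell+\|z_i\|^2\big).$$

Thus $\Sigma_C$ is the covariance matrix of the mixture, and $J(C)$ is the expected log-likelihood lost by describing $C$ with a single normal population. We abbreviate $J=J(1..n)$. The random term $L$ is additive, so it cancels when two assignments with the same retained set are compared.

### 2.1 Lemma

We have $J\ge J(C)\ge J\cdot\min_\ell\#(C\cap P_\ell)/\#P_\ell\ge0$ and $n\tau=O(J)$.

**Proof.** The covariance matrix of a mixture dominates the average of the covariance matrices of its parts, and $\ln\det$ is increasing and concave. Hence $J(C)$ is a nonnegative, superadditive, positively homogeneous function of the class counts, regarded as real variables. This gives the first claim.

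With $\bar\Sigma=\bar\Sigma_{1..n}$, we have

$$2J/n\ge\sum_\ell p_\ell\big(\operatorname{tr}\bar\Sigma^{-1}\Sigma_\ell-d-\ln\det\bar\Sigma^{-1}\Sigma_\ell\big).$$

Since $\Sigma_\ell\asymp I$ and $p_\ell\ge\varepsilon_0$, the right side is at least a constant times $\sum_\ell\|\Sigma_\ell-\bar\Sigma\|_F^2$. The second claim follows. □

For $0<c\le1$ and $\lambda\ge0$, let $t_c(\lambda)$ be the point of $[c,1/c]$ nearest to $\lambda$. Such truncation of eigenvalues is familiar from TCLUST [7]. Put

$$\psi_c(\lambda)=\max_{c\le t\le1/c}\Big(\lambda-\frac\lambda t-\ln t\Big).$$

The maximum is attained at $t_c(\lambda)$. The function $\psi_c$ is nonnegative and continuously differentiable, equals $\lambda-1-\ln\lambda$ on $[c,1/c]$, and is affine on either side of this interval.

For a $k\times d$ matrix $Y$ and $B=Y^{\rm T}Y/k$, let $\Psi_c(Y)=\frac k2\operatorname{tr}\psi_c(B)$. Then

$$\frac k2f\big(t_c(B),B\big)=\frac12\|Y\|_F^2-\Psi_c(Y). \tag{3}$$

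For $c<1$, the function $s\mapsto\psi_c(s^2)^{1/2}$ is Lipschitz on $[0,\infty[$, since its derivative stays bounded near $0$, $1$, and $\infty$. The vector of singular values is 1-Lipschitz in the Frobenius norm (Mirsky [14]). Hence, with $K_c$ independent of $k$ and $d$,

$$\big|\Psi_c(Y)^{1/2}-\Psi_c(Y')^{1/2}\big|\le K_c\|Y-Y'\|_F. \tag{4}$$

The next lemma reduces constrained estimation for two clusters to the univariate case solved in [8], Proposition 2.3.

### 2.2 Lemma

Let $0<c\le1$, let $n_1\ge n_2>0$ be real, let $S_1\succ0$ and $S_2\succeq0$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S_1^{-1}S_2$. Then

$$\min_{\mathbf V\in\mathcal V_c}\sum_{j=1}^2n_jf(V_j,S_j)=\sum_{j=1}^2n_jf(S_1,S_j)-n_2\sum_h\psi_c(\lambda_h)-\rho,\qquad 0\le\rho\le\frac{n_2^2}{n_1}\sum_h(\lambda_h-1)^2 .$$

**Proof.** After a congruence, $S_1=I$ and $S_2$ is diagonal. In the variables $V_j^{-1}$, the target function and the constraint set are convex and invariant under sign changes of the coordinates. Averaging over these shows that diagonal matrices suffice. We may therefore take $d=1$.

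Put $N=n_1+n_2$ and $v_2=tv_1$. The best $v_1$ is $1+x$, where $x=n_2(\lambda/t-1)/N$. It gives the value $N(\ln(1+x)+1)+n_2\ln t$. The derivative of this value in $t$ has the sign of $t-\lambda$, so $t=t_c(\lambda)$ is optimal. The formula follows with $\rho=N(x-\ln(1+x))$. Since $x\ge-1/2$, we have $0\le\rho\le Nx^2$. Finally, $|\lambda/t_c(\lambda)-1|\le|\lambda-1|$. □

### 2.3 The constants

The Marchenko–Pastur law $\nu_y$, $y>0$, has mass $(1-1/y)_+$ at zero and the density

$$\frac{\sqrt{4y-(\lambda-1-y)^2}}{2\pi y\lambda},\qquad(1-\sqrt y)^2<\lambda<(1+\sqrt y)^2 .$$

For $0<c<1$, define

$$\omega_c(y)=\frac1{2y}\int\psi_c\,d\nu_y .$$

By Lemma A.1, $\omega_c$ is continuous on $[0,\infty]$, with $\omega_c(0)=1/4$ and $\omega_c(\infty)=0$. For $y\le(1-\sqrt c)^2$ it equals the strictly increasing function

$$\omega_0(y)=\frac{y+(1-y)\ln(1-y)}{2y^2}. \tag{5}$$

It has a unique maximizer $y_c$, and $y_c>(1-\sqrt c)^2$. We put

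$$\Gamma(c)=\omega_c(y_c)-\frac14,\qquad\beta(c)=\frac1{y_c},\qquad\gamma(c)=\omega_0\big((1-\sqrt c)^2\big)-\frac14,$$

and $\gamma(1)=0$. Both $\Gamma$ and $\gamma$ are nonincreasing, and $0<\gamma(c)<\min\{\Gamma(c),1/4\}$ for $0<c<1$.

## 3 Uniform expansions of the criterion

In this section $g\ge1$, and $\Lambda$ is any sequence such that

$$d^2+n\tau=O(\Lambda),\qquad n=o(\Lambda). \tag{6}$$

We use four standard facts about a standard normal vector $z$ and a standard normal $k\times d$ matrix $Z$.

* **(N1)** A $K$-Lipschitz function of $z$ has variance at most $K^2$. It deviates from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$ [3].
* **(N2)** For symmetric $M$, we have $|z^{\rm T}Mz-\operatorname{tr}M|\le2\|M\|_F\sqrt t+2\|M\|t$ with probability at least $1-2e^{-t}$ [3].
* **(N3)** With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt d+t$ of $\sqrt k$ [5].
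* **(N4)** If $d/k\to y\in\,]0,\infty[$, the empirical spectral law of $Z^{\rm T}Z/k$ converges in probability to $\nu_y$ [13, 2].

### 3.1 Lemma

(a) For all nonempty $C$, with $k=\#C$, we have $\|Z_C\|^2=O(d+k\ln(en/k))$. This is $O(n)$, and it is $o(n)$ if $k=o(n)$.

(b) For each $\varepsilon>0$ there is $\kappa>0$ such that, whp, the SSP matrix of $(z_i)_{i\in C}$ is $\succeq\kappa nI$ for all $C$ with $\#C\ge\varepsilon n$.

**Proof.** (a) Use (N3) with $t^2=4k\ln(en/k)$ and sum over all sets, noting that $\binom nk\le(en/k)^k$.

(b) At a fixed unit vector, the quadratic form of the SSP matrix is $\chi^2_{k-1}$-distributed. It is below $4\kappa n$ with probability at most $(4e\kappa n/(k-1))^{(k-1)/2}$, which is at most $e^{-2n}$ for small $\kappa$. A $\sqrt\kappa/3$-net of the unit sphere needs only $e^{O(d)}$ points. So, whp, all the forms are at least $4\kappa n$ on the net. Their square roots are Lipschitz with constant $\|Z_{1..n}\|\le3\sqrt n$, and the claim follows. □

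### 3.2 Lemma

Fix $0<b<1$ and $\varepsilon>0$. Let $Y_C$ have the rows $\bar\Sigma_C^{-1/2}e_i$, $i\in C$.

(a) For $\#C\ge\varepsilon n$, we have $\|Y_C\|_F^2=\|Z_C\|_F^2+o(\Lambda)$ and $\Psi_b(Y_C)=d^2/4+o(\Lambda)$.

(b) For all nonempty $C$, we have $\Psi_b(Z_C)=d^2\omega_b(d/\#C)+o(\Lambda)$.

**Proof.** (a) Put $k=\#C$ and $M_\ell=\Sigma_\ell^{1/2}\bar\Sigma_C^{-1}\Sigma_\ell^{1/2}$. Then

$$\|M_\ell\|=O(1),\qquad\|M_\ell-I\|_F^2=O(\tau),\qquad\sum p_\ell\operatorname{tr}M_\ell=d.$$

Hence $\|Y_C\|_F^2-\|Z_C\|_F^2$ is a centered normal quadratic form. By (N2) with $t=n$, it is $O(n\sqrt\tau+n)=o(\Lambda)$ simultaneously for the at most $2^n$ sets $C$.

In the same way, (4) and (N1) give

$$\Psi_b(Y_C)^{1/2}=\big(\mathrm E\Psi_b(Y_C)\big)^{1/2}+O(\sqrt n). \tag{7}$$

Let $\hat B=Y_C^{\rm T}Y_C/k$, so that $\mathrm E\hat B=I$. Applying (N3) to each class gives $\mathrm E\|\hat B-I\|^3=O((d/k)^{3/2})$ for $k\ge d$. Moreover,

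$$k\,\mathrm E\|\hat B-I\|_F^2=\sum_\ell p_\ell\big((\operatorname{tr}M_\ell)^2+\operatorname{tr}M_\ell^2\big)=d^2+O(d\tau+d).$$

Since $\psi_b(\lambda)=\frac12(\lambda-1)^2+O(|\lambda-1|^3)$ on $[0,\infty[$, we obtain

$$\mathrm E\Psi_b(Y_C)=d^2/4+O\big(d\tau+d+d^2\sqrt{d/k}\big). \tag{8}$$

Together with (6) and (7), this proves (a).

(b) Estimate (7) also holds for $Z_C$, for sets of any size. It is therefore enough to show $\mathrm E\Psi_b(Z_C)/d^2\to\omega_b(y)$ along every sequence with $d/k\to y\in[0,\infty]$.

For $y=0$, this is (8) with $\tau=0$. For $y=\infty$, the bound $\psi_b(\lambda)\le\lambda+\ln(1/b)$ gives $\mathrm E\Psi_b=O(kd)=o(d^2)$. Otherwise use (N4). The expected second spectral moments are bounded, which provides uniform integrability. □

### 3.3 Proposition

Fix $\varepsilon>0$. For all $C$ with $\#C\ge\varepsilon n$:

(a) $S(C)\asymp\Sigma_C$ whp;

(b) $F(C)=L(C)+J(C)-d^2/4+o(\Lambda)$;

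(c) $\|S(C)^{-1/2}-I\|_F^2=O(\Lambda/n)$.

**Proof.** Let $k=\#C$ and $B=\frac1k\sum_{i\in C}e_ie_i^{\rm T}$, and let $S^w$ be the pooled within-class scatter matrix of $C$. Some class has at least $\varepsilon n/g$ elements in $C$. Lemma 3.1 therefore gives $S^w\asymp B\asymp I$. The difference $B-S^w$ is positive semi-definite of rank at most $g$.

Let $G$ and $G_0$ be the $d\times g$ matrices with columns $\sqrt{p_\ell}\,(\bar x(C\cap P_\ell)-\bar x(C))$ and $\sqrt{p_\ell}\,(\mu_\ell-\mu_C)$. Then

$$S(C)=S^w+GG^{\rm T},\qquad\Sigma_C=\bar\Sigma_C+G_0G_0^{\rm T},\qquad(G-G_0)(G-G_0)^{\rm T}\preceq B.$$

Thus $\|G-G_0\|=O(1)$, which implies (a).

It also implies $I_g+G^{\rm T}(S^w)^{-1}G\asymp I_g+G_0^{\rm T}\bar\Sigma_C^{-1}G_0$. These matrices have fixed size, so their log-determinants differ by $O(1)$. By the rank bound, so do those of $B$ and $S^w$. With $\hat B=\bar\Sigma_C^{-1/2}B\bar\Sigma_C^{-1/2}$, it follows that

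$$\ln\det S(C)=\ln\det\Sigma_C+\ln\det\hat B+O(1).$$

The spectrum of $\hat B$ lies whp in a fixed interval $[b,1/b]$, $b<1$. By (3),

$$\frac k2(\ln\det\hat B+d)=\frac12\|Y_C\|_F^2-\Psi_b(Y_C),$$

and Lemma 3.2(a) gives (b).

On the same interval, $(\lambda-1)^2=O(\psi_b(\lambda))$. Hence $\|\hat B-I\|_F^2=O(\Lambda/n)$ and, by (6), $\|B-I\|_F^2=O(\Lambda/n)$. Thus (c) holds with $B$ in place of $S(C)$. These two matrices differ by a matrix of rank at most $2g$, and their spectra lie in a fixed half-line $[\kappa,\infty[$, $\kappa>0$. The function $(\lambda^{-1/2}-1)^2$ has bounded variation there. By interlacing, its sums over the two spectra differ by $O(1)$. □

The next proposition gives the cost of a small cluster tied by the constraints to a large one. The weight $\theta$ will allow several small clusters to share one large cluster.

### 3.4 Proposition

Fix $0<c<1$, $0<\theta\le1$, and $\varepsilon>0$, and let $\delta\to0$. For all disjoint $C_1,C_2$ with $\min_\ell\#(C_1\cap P_\ell)\ge\varepsilon n$ and $k=\#C_2\le\delta n$,

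$$\begin{aligned}&\min_{(V_1,V_2)\in\mathcal V_c}\big\{\theta\,[F(C_1;V_1)-F(C_1)]+F(C_2;V_2)\big\}\\&\qquad=L(C_2)+J(C_1\cup C_2)-J(C_1)-d^2\omega_c(d/k)+o(\Lambda).\end{aligned}$$

**Proof.** The case $k=0$ is trivial. Otherwise put $S_j=S(C_j)$ and $A=S_1^{-1/2}$, and let $Y$ have the rows $A(x_i-\bar x(C_2))$, $i\in C_2$. The eigenvalues $\lambda_h$ of $S_1^{-1}S_2$ are those of $Y^{\rm T}Y/k$. We proceed in three steps.

($\alpha$) *We have $\|Y\|^2=o(n)$ and $\Psi_c(Y)=d^2\omega_c(d/k)+o(\Lambda)$.*

Proposition 3.3(a) gives $\|A\|=O(1)$ and $\|A(\mu_\ell-\mu_{\ell'})\|=O(1)$. For $i\in C_2\cap P_\ell$, the $i$th row of $Y$ is

$$A\Sigma_\ell^{1/2}z_i-A\bar e(C_2)+A(\mu_\ell-\mu_{C_2}),$$

where $\bar e(C_2)$ is the mean of the $e_i$ over $C_2$. By Lemma 3.1(a), both $\|Z_{C_2}\|^2$ and $k\|\bar e(C_2)\|^2$ are $o(n)$. So the last two summands form a matrix of squared Frobenius norm $o(n)$, and $\|Y\|^2=o(n)$. Moreover, Proposition 3.3(c) yields

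$$\|Y-Z_{C_2}\|_F^2\le2\|Z_{C_2}\|^2\sum_\ell\|A\Sigma_\ell^{1/2}-I\|_F^2+o(n)=o(\Lambda).$$

Now apply (4) and Lemma 3.2(b).

($\beta$) *The minimum equals $F(C_2;S_1)-\Psi_c(Y)+o(\Lambda)$.*

Use Lemma 2.2 with $n_1=\theta\#C_1$ and $n_2=k$. Since $(\lambda-1)^2=O((1+\lambda)\psi_c(\lambda))$ on $[0,\infty[$, its remainder is bounded by

$$\frac{k^2}{n_1}\sum_h(\lambda_h-1)^2=O\Big(\frac{k+\|Y\|^2}n\Big)\Psi_c(Y)=o(\Lambda). \tag{9}$$

($\gamma$) *We have $F(C_2;S_1)=F(C_1\cup C_2)-F(C_1)+o(\Lambda)$.*

Put $N=\#C_1+k$, $q=k/N$, and $S=(1-q)S_1+qS_2$. Lemma 2.2 with the constraint $1$, together with (9), gives

$$\frac N2(\ln\det S+d)=F(C_1)+F(C_2;S_1)+o(\Lambda).$$

With $u=\bar x(C_2)-\bar x(C_1)$, we have $S(C_1\cup C_2)=S+q(1-q)uu^{\rm T}$. So $F(C_1\cup C_2)$ exceeds the left side by an amount between $0$ and $\frac k2\|Au\|^2$. This is $O(n)$ by Lemma 3.1(a) and the bounds on $A$ in ($\alpha$).

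The three steps and Proposition 3.3(b) prove the claim. □

By a diagonal argument, there is a sequence $\delta\to0$ with $\delta\ge\sqrt{d/n}$ such that Proposition 3.3(b) holds for all sets of size greater than $\delta n$. We fix such a sequence, call these sets *large*, and call all others *small*.

## 4 The threshold of the criterion

Define the *excess* of an assignment with retained set $R$ as

$$X(\mathbf l)=T_c(\mathbf l)-L(R)+gd^2/4 .$$

An optimal assignment minimizes $X$ among the assignments with its own retained set. Since our expansions are uniform, we need not know which set this is.

### 4.1 Lemma

If $0<c<c_0$ and (6) holds, then every optimal assignment has excess at most $o(\Lambda)$.

**Proof.** Choose $b<1$ with $b^2c_0>c$. For the natural assignment on any $R$, put $C_\ell=R\cap P_\ell$ and

$$V_\ell=\Sigma_\ell^{1/2}\,t_b\big(Z_{C_\ell}^{\rm T}Z_{C_\ell}/n_\ell\big)\,\Sigma_\ell^{1/2}.$$

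These matrices satisfy (1) for large $d$. Replacing the sample means by the $\mu_\ell$ can only increase the criterion. By (3), we obtain $T_c\le r\ln g+L(R)-\sum_\ell\Psi_b(Z_{C_\ell})$. Now apply Lemma 3.2(b). □

Let $J_-$ and $J_+$ be the minimum and maximum of $J(R)$ over all $r$-element sets. Lemma 2.1 shows that $\varepsilon_0J\le J_-\le J_+\le J$, and that $J_\pm\sim J$ if $n-r=o(n)$. Put $\Delta=\min_{\ell\ne\ell'}\|\mu_\ell-\mu_{\ell'}\|$. If $g=2$, $\Sigma_1=\Sigma_2$, and $\Delta\to\infty$, then $J_\pm\sim r\ln\Delta$ at every trimming level allowed by (2).

### 4.2 Theorem (TDC: threshold for two classes)

Let $g=2$ and $0<c<1$, and assume (2).

(a) If $c<c_0$, $J/n\to\infty$, and $\liminf J_-/d^2>\Gamma(c)$, then every optimal assignment is almost natural.

(b) If $n=o(d^2)$ and $\limsup J_+/d^2<\Gamma(c)$, then the smaller cluster of every optimal assignment has $(\beta(c)+o(1))\,d$ elements.

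**Proof.** In both cases $\Lambda=d^2+J$ satisfies (6), by Lemma 2.1. If both clusters are large, Proposition 3.3(b) gives

$$X(\mathbf l)\ge T_0(\mathbf l)-L(R)+d^2/2=J(C_1)+J(C_2)+o(\Lambda). \tag{10}$$

If one cluster is small, of size $k$, the other contains at least $(\varepsilon_0-\delta)n$ elements of each class. Propositions 3.3(b) and 3.4 then give

$$X(\mathbf l)=J(R)-d^2\big(\omega_c(d/k)-\tfrac14\big)+o(\Lambda). \tag{11}$$

(a) Here $\Lambda\asymp J$, and $J(R)-\Gamma(c)d^2$ is at least a positive constant times $\Lambda$. By Lemma 4.1 and (11), an optimal assignment has no small cluster whp. By (10), it satisfies $J(C_1)+J(C_2)=o(J)$. Lemma 2.1 now shows that each cluster contains only $o(n)$ elements of one of the classes. This cannot be the same class for both clusters, since at least $\varepsilon_0n$ elements of each class are retained.

(b) Here $\Lambda\asymp d^2$. On the retained set of an optimal assignment, split off any $\lceil\beta(c)d\rceil$ elements. By (11), the resulting excess is $J(R)-\Gamma(c)d^2+o(d^2)$, which is at most a negative constant times $d^2$. By (10), the optimal assignment must then have a small cluster. Its size $k$ satisfies $\omega_c(d/k)\ge\omega_c(y_c)-o(1)$, by (11). Since $\omega_c$ is continuous on $[0,\infty]$ with a unique maximizer, $d/k=y_c+o(1)$. □

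The condition $J/n\to\infty$ only expresses separability. If $J/n$ is bounded, then so is the Kullback–Leibler divergence of the two populations, and even the Bayes rule has an error rate bounded away from zero. If $J/n\to\infty$ and $J=O(d^2)$, the condition $n=o(d^2)$ in (b) is automatic.

The homoscedastic criterion has no threshold of order $d^2$. For a common covariance matrix, the finer error bounds of [6] show this. The following version also allows unequal ones.

### 4.3 Proposition

Let $g=2$ and $c=1$, and assume (2). If $\Delta\to\infty$, then every optimal assignment is almost natural.

**Proof.** We have $T_1=r\mathrm H+\frac r2(\ln\det S+d)$, where $S$ is the pooled scatter matrix. The matrix $S(R)-S$ is positive semi-definite of rank at most one. Hence $\det S(R)/\det S$ is the largest eigenvalue of $S^{-1}S(R)$.

By Proposition 3.3(a), this eigenvalue is of order $\Delta^2$ for the natural assignment on $R$. If some cluster $C$ contains $\varepsilon n$ elements of both classes, then $S\succeq\varepsilon S(C)\asymp S(R)$ and the eigenvalue is $O(1)$. Since $\mathrm H\le\ln2$, whp no such assignment is optimal. As $\varepsilon>0$ is arbitrary, we conclude as in Theorem 4.2(a). □

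With more classes, several spurious clusters may appear together. Each requires merging classes, and the constraints make all retained observations pay for every merger. Let $\Delta_*\le\Delta$ be the smallest singular value of the matrix $(\mu_2-\mu_1,\dots,\mu_g-\mu_1)$.

### 4.4 Theorem (TDC: threshold for $g$ classes)

Let $g\ge2$ and $0<c<1$, and assume (2). Let all $\Sigma_\ell=I$, let $\Delta\to\infty$, and let $\ln\Delta_*\sim\ln\Delta$, as is the case for a regular simplex.

(a) If $\liminf r\ln\Delta/d^2>\Gamma(c)$, then every optimal assignment is almost natural.

(b) If $\limsup r\ln\Delta/d^2<\Gamma(c)$, then whp every optimal assignment has a cluster of size $\asymp d$.

**Proof.** Take $\Lambda=d^2+n\ln\Delta$. Choose coordinates $x_i=(u_i,w_i)$ in which $u_i\in\mathbb R^{g-1}$ carries the means and $w_i$ is standard normal. Factor each normal density in the TDC into the marginal density of $w$ and the conditional density of $u$. Principal submatrices and Schur complements are monotone and homogeneous in the matrix. So the marginal and the conditional covariance matrices both satisfy (1), and we may bound the two parts of the criterion separately.

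Fix $0<\varepsilon<\varepsilon_0/g$. Given an assignment, join two classes, $\ell\sim\ell'$, if some cluster contains at least $\varepsilon n$ elements of each. Let this graph have $g-s$ components, and let $q$ be the number of small clusters. Every class has at least $\varepsilon n$ elements in some cluster, and classes in different components cannot share that cluster. Hence $q\le s$.

($\alpha$) *The conditional part is at least $sr\ln\Delta_*-O(n)$.*

Let $U_j$ be the conditional covariance matrices, and let $W$ be the sum of the outer products of all conditional residuals. As in [8], Lemma 3.2, use $U_j\succeq cU_1$ and $U_j^{-1}\succeq cU_1^{-1}$, and then minimize over $U_1$. Since the dimension is $g-1$, this gives the lower bound $\frac r2\ln\det(W/r)-O(n)$.

By least squares, a cluster of size $n_j\ge\varepsilon n$ contributes to $W$ at least $n_j$ times the Schur complement of the $w$-block in $S(C_j)$. Proposition 3.3(a) gives

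$$W/r\succeq\text{const}\cdot\Big(I+\sum_{\ell\sim\ell'}(\mu_\ell-\mu_{\ell'})(\mu_\ell-\mu_{\ell'})^{\rm T}\Big)$$

on $\mathbb R^{g-1}$. The sum has rank $s$. Since there are only finitely many graphs, its nonzero eigenvalues are at least a constant times $\Delta_*^2$. This proves ($\alpha$).

($\beta$) *The marginal part is at least $L(R)-(g-q)d^2/4-d^2\sum_{C_j\text{ small}}\omega_c(d/n_j)-o(\Lambda)$.*

Apply Sect. 3, including the choice of $\delta$, to the $w_i$. They form a single class, so all $J$-terms vanish. For each large cluster, bound $F(C_j;V_j)$ below by $F(C_j)$ and use Proposition 3.3(b). For the largest cluster, say $C_1$, also keep the nonnegative difference $F(C_1;V_1)-F(C_1)$. If $q\ge1$, give the share $\theta=1/q$ of this difference to each small cluster and apply Proposition 3.4. Omitting $g-1$ coordinates changes $L(R)$ by $O(n)$ and the other terms by $o(d^2)$. This proves ($\beta$).

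Together, the two steps give

$$X(\mathbf l)\ge sr\ln\Delta-d^2\sum_{C_j\text{ small}}\big(\omega_c(d/n_j)-\tfrac14\big)-o(\Lambda)\ \ge\ s\big(r\ln\Delta-\Gamma(c)d^2\big)-o(\Lambda). \tag{12}$$

In case (a), Lemma 4.1 forces $s=0$ whp for an optimal assignment. Each cluster then contains at least $\varepsilon n$ elements of exactly one class, and different clusters belong to different classes. Since $\varepsilon$ is arbitrary, (a) follows.

($\gamma$) *In case (b), there is $\eta>0$ such that whp every $R$ carries an assignment of excess at most $-\eta d^2$.*

Number the classes so that $\|\mu_2-\mu_1\|=\Delta$. Let $A$ stretch the direction $v=(\mu_2-\mu_1)/\Delta$ by the factor $\Delta$ and fix its orthogonal complement. Let $C_2$ consist of $\lceil\beta(c)d\rceil$ elements of $R\cap P_1$, let $C_1$ be the rest of $R\cap(P_1\cup P_2)$, and let $C_j=R\cap P_j$ for $j\ge3$. Use the centers $m_1=m_2=\mu_1$ and $m_j=\mu_j$, $j\ge3$.

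Let $Y_j$ have the rows $y_i=A^{-1}(x_i-m_j)$, $i\in C_j$. The vectors $y_i$ and $z_i$ differ only in the direction $v$, and $|v^{\rm T}y_i|\le|v^{\rm T}z_i|+1$. Hence $\|Y_j-Z_{C_j}\|_F^2$ and $\|Y_j\|_F^2-\|Z_{C_j}\|_F^2$ are both $O(n)$.

For $\sqrt c<b<1$, put $b_2=c/b$ and $b_j=b$ for $j\ne2$. The matrices $V_j=A\,t_{b_j}(Y_j^{\rm T}Y_j/n_j)\,A$ satisfy (1). By (3), (4), and Lemma 3.2(b),

$$X\le r\ln\Delta-d^2\big(\omega_{c/b}(y_c)-\tfrac14\big)+o(d^2).$$

Since $\omega_{c/b}(y_c)\to\omega_c(y_c)$ as $b\to1$, this proves ($\gamma$).

By ($\gamma$) and the first inequality in (12), an optimal assignment has a cluster with $\omega_c(d/n_j)\ge\frac14+\frac\eta{2g}$. This confines $d/n_j$ to a compact subset of $]0,\infty[$ and proves (b). □

## 5 The plot of fit against HDBT ratio

In this section we assume (2) and

$$g=2,\qquad r=n=o(d^2),\qquad J/d^2\to\vartheta\in[0,\infty[. \tag{13}$$

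A partition is a *free MDP* if each observation lies in a cluster that minimizes its score

$$D_j(x)=-2\ln(n_j/n)+\ln\det S(C_j)+(x-\bar x(C_j))^{\rm T}S(C_j)^{-1}(x-\bar x(C_j)).$$

We first show that spurious free MDP's can be chosen without looking at the data.

### 5.1 Lemma

Let $0<y<1$. Let $C_2$ be a deterministic set of size $k\sim d/y$ whose class proportions differ by $o(1)$ from those of $1..n$, and let $C_1$ be its complement. Then $(C_1,C_2)$ is whp a free MDP, and its HDBT ratio is $(1-\sqrt y)^2+o(1)$.

**Proof.** By Lemma 2.1, $\tau=o(d)$. Choose $\eta\to0$ with $\tau/\eta^2=o(d)$. Only $o(d)$ eigenvalues of $\Sigma_2$ lie outside $[1-\eta,1+\eta]$. Replace all the others by $1$ for the moment, keeping the $z_i$. Then the two populations differ only on a subspace of dimension $m=o(d)$.

Standardize the data by $\mu_{1..n}$ and $\Sigma_{1..n}$. They take the form $(u_i,w_i)$, where the $w_i\in\mathbb R^{d-m}$ are standard normal and independent of the $u_i$. The $u_i$ are normal with bounded means and covariance matrices. Since $\ln n=o(d)$, (N2) and (N3) give the following:

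* $\|u_i\|^2=o(d)$ and $\|w_i\|^2=d+o(d)$ for all $i$;
* both cluster means have norm $O(1)$;
* $S(C_1)$ and the $u$-block of $S(C_2)$ are $I+o(1)$ in operator norm.

In particular, $D_1(x_i)=d+o(d)$ for all $i$.

($\alpha$) *The spectrum of $S(C_2)$.* Write $kS(C_2)=(U,W)^{\rm T}(U,W)$ with $k-1$ rows, where $W$ is standard normal and independent of $U$. Let $U_0$ be an independent standard normal matrix of the size of $U$. Both $U/\sqrt k$ and $U_0/\sqrt k$ are within $o(1)$ of matrices with orthonormal columns. So there is an orthogonal matrix $O$, depending only on $(U,U_0)$, with $\|OU-U_0\|=o(\sqrt k)$.

The matrix $(U_0,OW)$ is standard normal. By (N3) and (N4), the spectral law of $S(C_2)$ tends to $\nu_y$ and its extreme eigenvalues tend to $(1\pm\sqrt y)^2$. As $(1-\sqrt y)^2<(1+\sqrt y)^{-2}$, the HDBT ratio is as claimed.

($\beta$) *Elements of $C_1$.* These are independent of $S(C_2)$. By (N2), their squared Mahalanobis distances from $C_2$ are $\operatorname{tr}S(C_2)^{-1}+o(d)$. Thus

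$$D_2(x_i)/d\to\int(\ln\lambda+1/\lambda)\,d\nu_y>1 .$$

($\gamma$) *Elements of $C_2$.* Their squared Mahalanobis distances are $kh_i-1$, where $h_i$ is the leverage in the design with rows $(1,u_i,w_i)$, $i\in C_2$. The leverages $h_i^0$ in the design $(1,u_i)$ are $o(1)$. Given the $u_i$, rotational invariance yields $h_i=h_i^0+(1-h_i^0)\xi_i$, where $\xi_i$ has the Beta law with parameters $(d-m)/2$ and $(k-1-d)/2$. By (N2), all $\xi_i=y+o(1)$. Jensen's inequality now gives

$$D_2(x_i)/d\to1+\int\ln\lambda\,d\nu_y<1 .$$

So every observation prefers its own cluster by a margin of order $d$. Restoring $\Sigma_2$ moves each standardized point by $O(\eta\sqrt d)$, and the data matrix of $C_j$ by $O(\eta\sqrt{n_j})$ in operator norm. The scatter matrices change by $o(1)$ and the scores by $o(d)$, so both conclusions persist. □

We rescale the criterion axis of the plot by putting

$$\operatorname{fit}(\mathbf l)=\frac{F(1..n)-T_0(\mathbf l)}{d^2}-\frac14 .$$

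Larger values are better.

### 5.2 Theorem (Plot: the front of the spurious partitions)

Assume (2) and (13), and let $0<c<1$.

(a) The natural partition has HDBT ratio $c_0+o(1)$ and fit $\vartheta+o(1)$.

(b) Whp there is a free MDP with HDBT ratio at least $c$, fit $\gamma(c)+o(1)$, and a cluster of size $(1+o(1))\,d/(1-\sqrt c)^2$.

(c) Every partition with HDBT ratio at least $c$ has fit at most $\max\{\vartheta,\gamma(c)\}+o(1)$. Those attaining this bound up to $o(1)$ are almost natural if $\vartheta>\gamma(c)$. They have a cluster of the size given in (b) if $\vartheta<\gamma(c)$.

**Proof.** Take $\Lambda=d^2$. If both clusters are large, Proposition 3.3(b) gives

$$\operatorname{fit}(\mathbf l)=\vartheta-\big(J(C_1)+J(C_2)\big)/d^2+o(1). \tag{14}$$

Together with $\|S(P_\ell)-\Sigma_\ell\|=o(1)$, this proves (a).

Now let a partition have HDBT ratio at least $c$ and a small cluster of size $k$. Then $k>d$ and $T_0=T_c=T_{c/2}$. Applying (11) with both constraints gives

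$$\operatorname{fit}(\mathbf l)+\tfrac14=\omega_c(d/k)+o(1)=\omega_{c/2}(d/k)+o(1). \tag{15}$$

We have $\psi_{c/2}\ge\psi_c$, strictly on $[0,c[$. So the continuous function $\omega_{c/2}-\omega_c$ is positive on $](1-\sqrt c)^2,1]$. Hence $d/k\le(1-\sqrt c)^2+o(1)$. By (5), the fit is at most $\gamma(c)+o(1)$, with asymptotic equality only if $d/k=(1-\sqrt c)^2+o(1)$. Combined with (14) and Lemma 2.1, this proves (c).

For (b), apply Lemma 5.1 and (15) with a fixed $y<(1-\sqrt c)^2$. Then let $y$ increase to this bound sufficiently slowly. □

The curve $c\mapsto\gamma(c)$ does not depend on the populations. It appears even for a sample from a single normal distribution.

### 5.3 Corollary

Assume (2) and (13).

(a) If $\vartheta<\gamma(c_0)$, then whp a free MDP with a cluster of size $O(d)$ is better than the natural partition in both fit and HDBT ratio.

(b) If $\vartheta>\gamma(c_0)$, then every partition at least as good as the natural one in both respects is almost natural.

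(c) If $c_0<1$ and $\gamma(c_0)<\vartheta<\Gamma(c_0)$, then (b) applies. Yet, for every fixed $0<c\le c_0$, every minimizer of the TDC has a cluster of size $O(d)$.

**Proof.** For (a), use Theorem 5.2(b) with $c$ slightly above $c_0$. For (b), use Theorem 5.2(c) with $c$ slightly below $c_0$. Part (c) follows from Theorem 4.2(b), since $\Gamma(c)\ge\Gamma(c_0)$. □

If $\Delta^2/d\to\infty$, the natural partition is whp itself a free MDP. Indeed, the score of each observation is then $O(d)$ in its own class and of order $\Delta^2$ in the other.

## 6 Two examples

Take two classes of equal size and $r=n\sim d^{3/2}$. Let $\Sigma_1=I$, $\Sigma_2=\operatorname{diag}(1/100,1,\dots,1)$, and $\Delta=e^{\vartheta\sqrt d}$ with $\vartheta>0$. Then $c_0=1/100$ and $J/d^2\to\vartheta$. Formula (5) and Lemma A.1(c) give

$$\gamma(c_0)\approx0.127,\qquad\Gamma(c_0)\approx0.406,\qquad\beta(c_0)\approx0.544 .$$

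The distance of the classes grows faster than any power of $d$. Nevertheless, for $\vartheta=0.1$, a spurious free MDP beats the natural partition in both coordinates of the plot. For $\vartheta=0.3$, the natural partition is a free MDP which only almost natural partitions can dominate, while the TDC with $c=1/100$ still splits off about $0.544\,d$ elements. The misspecified choice $c=1$ succeeds in both cases.

Next take two classes of equal size with equal means and $r=n$. Let $\Sigma_2=(1+\sigma)\Sigma_1$, where $\sigma\to0$ and $d\sigma^2\to\infty$. Then $c_0=1$ and $J\sim nd\sigma^2/16$. For every fixed $0<c<1$, Theorem 4.2 places the threshold at $n=16\,\Gamma(c)\,d/\sigma^2$.

## A Appendix

### A.1 Lemma

Let $0<c<1$.

(a) The function $\omega_c$ extends continuously to $[0,\infty]$, with $\omega_c(0)=1/4$ and $\omega_c(\infty)=0$. It is given by (5) for $y\le(1-\sqrt c)^2$.

(b) There is $y_c>(1-\sqrt c)^2$ such that $\omega_c'>0$ on $]0,y_c[$ and $\omega_c'<0$ on $]y_c,\infty[$.

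(c) If $y=1/\beta>1$, $(\sqrt y-1)^2\ge c$, and $(\sqrt y+1)^2\le1/c$, then

$$\omega_c(y)=\frac\beta2\Big\{(1-\beta)\ln\frac1c+1+\beta\ln\beta+(1-\beta)\ln(1-\beta)\Big\}.$$

As $c\to0$, we have $\beta(c)\to1/2$ and $\Gamma(c)=\frac18\ln(1/c)+O(1)$.

**Proof.** (a) The moments of $\nu_y$ are $m_p(y)=\frac1p\sum_j\binom pj\binom p{j+1}y^j$, $p\ge1$; see [2]. Comparing coefficients gives $(ym_p)''=p(p-1)m_{p-1}$. Hence every polynomial $\varphi$ satisfies

$$y\int\varphi\,d\nu_y=y\varphi(1)+\int_0^y(y-u)\int\lambda\varphi''(\lambda)\,d\nu_u(\lambda)\,du .$$

The identity extends to $C^2$-functions by polynomial approximation. Since $\lambda\,d\nu_u$ has a density, it extends to $\psi_c$ by smoothing and dominated convergence. Thus

$$\omega_c(y)=\frac1{2y^2}\int_0^y(y-u)\,a(u)\,du,\qquad a(y)=\int_c^{1/c}\frac{d\nu_y(\lambda)}\lambda. \tag{16}$$

Put $y_\pm=(1\pm\sqrt c)^2$. For $y\le y_-$, the support of $\nu_y$ lies in $[c,1/c]$, and $a(y)$ is the inverse moment $1/(1-y)$. For large $y$, we have $a(y)=0$. This proves (a).

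(b) We show that $a'$ is first positive and then nonpositive. Substituting $\lambda=1+y+2t\sqrt y$ gives

$$a(y)=\frac2\pi\int_{-1}^1\sqrt{1-t^2}\;\lambda^{-2}\,\mathbf 1_{[c,1/c]}(\lambda)\,dt .$$

Hence $a$ is continuously differentiable. We have $a'>0$ on $]0,y_-]$. For $y\ge y_+$, the point $\lambda$ is at least $c$ and increases with $y$ for every $t$, so $a'\le0$ there. It remains to show that $a$ is concave as a function of $\beta=1/y$ for $y_-<y<y_+$.

In this range, $c$ lies inside the support of the density. With $Q=4\beta-(\beta\lambda-1-\beta)^2$ and $\lambda_+=(1+\sqrt y)^2$,

$$a=\int_c^{\min\{1/c,\lambda_+\}}\frac{\sqrt Q}{2\pi\lambda^2}\,d\lambda,\qquad\partial_\beta^2\sqrt Q=-4\lambda Q^{-3/2}.$$

The integral over any fixed interval inside the support therefore has a negative second derivative. This settles the case $1/c<\lambda_+$.

If $1/c>\lambda_+$ at some $\beta_0$, split the integral at the fixed point $\lambda_0=1+1/\beta_0>c$. Only the upper part needs attention. It equals $\frac1{4\pi}\int\lambda^{-2}\sqrt Q\,d\lambda$ along a fixed loop from $\lambda_0$ around $\lambda_+$ and back, enclosing no other singularity, with the root positive at the start. We may differentiate under this integral. At $\beta_0$, the function $Q^{-3/2}$ has the primitive $(\lambda-\lambda_0)/(4\beta_0\sqrt Q)$, which vanishes at both ends of the loop. Integrating by parts and contracting the loop gives the second derivative

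$$-\frac1{2\pi\beta_0}\int_{\lambda_0}^{\lambda_+}\frac{\lambda-\lambda_0}{\lambda^2\sqrt Q}\,d\lambda<0 .$$

The single value with $\lambda_+=1/c$ is covered by the continuity of $a'$.

So there is $y_1>y_-$ with $a'>0$ before $y_1$ and $a'\le0$ after it. By (16), the function $\Phi(y)=2y^3\omega_c'(y)$ satisfies $\Phi(0)=\Phi'(0)=0$ and $\Phi''=ya'$. It is thus positive on $]0,y_1]$ and concave afterwards. It takes negative values since $\omega_c(\infty)<\omega_c(0)$. Hence it has exactly one positive zero $y_c>y_1$, where its sign changes.

(c) The law $\nu_y$ has mass $1-\beta$ at zero, where $\psi_c=\ln(1/c)$. Its continuous part is $\beta$ times the image of $\nu_\beta$ under $\lambda\mapsto\lambda/\beta$, and it is carried by $[c,1/c]$. Part (a), applied with a sufficiently small constraint, gives $-\int\ln\lambda\,d\nu_\beta=2\beta\omega_0(\beta)$. The formula follows.

For small $c$, it is valid in a fixed neighborhood of $\beta=1/2$. Its derivative in $\beta$ is $(\frac12-\beta)\ln(1/c)+O(1)$ there, and so has a zero at $\beta=\frac12+O(1/\ln(1/c))$. By (b), this zero is $\beta(c)$, which gives both asymptotic claims. □
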